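# EIGENVALUES AND THE MAX-CUT OF A CATEGORICAL PRODUCT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Every graph $G=(V,E)$ has a cut containing at least half of its edges. The size $MC(G)$ of a maximum cut is therefore naturally measured by the *relative surplus*
$$s(G):=\frac{2MC(G)}{|E|}-1 .$$
Mohar and Poljak [MP] proved that $MC(G)\le\lambda_\infty|V|/4$, where $\lambda_\infty$ is the largest Laplacian eigenvalue, and called $G$ *exact* when equality holds. Among their exact graphs are the categorical products $K_n\otimes K_m$ with $n\le m$ and $n$ even. More generally, their bound gives
$$s(G\otimes H)=\max\{s(G),s(H)\}\tag{1}$$
for any two regular exact graphs. We ask how much of (1) survives without exactness.

The corresponding question has been studied for several related parameters. The fractional and the vector chromatic number of a product equal the minimum over the factors ([Z], [GRRSV]). The chromatic number does not [S]. For independence ratios see [AL] and [T].

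We know of no earlier treatment for the surplus, and the closest results concern a single graph. Delorme and Poljak [DP] strengthened the eigenvalue bound by a diagonal correction. If $s(G)\le\varepsilon$, the corrected bound on $s(G)$ is $O(\varepsilon\log(1/\varepsilon))$ [CW], and this order is attained [KO]. It follows easily that $s(G\otimes H)=O(\varepsilon\log(1/\varepsilon))$ when both factors have surplus at most $\varepsilon$.

In this paper we determine the true order. As $\varepsilon\to0$, the supremum of $s(G\otimes H)$ over all graphs with $s(G),s(H)\le\varepsilon$ is
$$\Theta\!\left(\frac{\varepsilon\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\right).$$
For factors with at most $n$ vertices, the largest ratio of the two sides of (1) is $\Theta(\log n/(\log\log n)^2)$. In our examples both factors are regular and one of them is exact.

The upper bound is proved in Section 2. In Section 3 we construct a quadratic form from a Ramanujan graph, and in Section 4 we turn it into the examples.

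Several ingredients are borrowed. Truncated Gaussian rounding comes from [FL] and [CW]. Forms that penalize nonlinear functions underlie the gap examples of [AMMN] and [KO]. Chebyshev kernels on graphs of large girth are used in [BL], and local consistency on such graphs in [CMM]. Section 3 was also suggested by [BMS], where it is shown that a positive semidefinite matrix with small absolute entry sum need not split into rank one terms with small total $\ell_1$-norm.

## 2. BASIC RESULTS ON THE SURPLUS OF A PRODUCT

Graphs are finite and simple, without isolated vertices. The *categorical product* $G\otimes H$ has vertex set $V(G)\times V(H)$, and two pairs are adjacent when they are adjacent in both coordinates. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $P\succeq Q$ if $P-Q$ is positive semidefinite.

Let $\mu$ be the probability measure on $V(G)$ proportional to the degrees. The *averaging operator* $A$ replaces $f(u)$ by the mean of $f$ over the neighbours of $u$. It is self-adjoint on $L^2(\mu)$ and is a contraction in $L^2$ and in $L^\infty$. The form $\langle f,Af\rangle$ is the mean of $f(u)f(v)$ over the edges. It is affine in each value of $f$, so
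$$s(G)=\max\{-\langle f,Af\rangle:\ \|f\|_\infty\le1\}.\tag{2}$$
The averaging operator of $G\otimes H$ is the tensor product of those of the factors.

For a $d$-regular graph, the least eigenvalue of $A$ is $-\rho(G)$, where $\rho(G):=\lambda_\infty/d-1$. The bound of [MP] reads $s(G)\le\rho(G)$. The following observation extends [MP, Proposition 4.2] and implies (1) for regular exact graphs.

**Proposition 2.1.** *We always have $s(G\otimes H)\ge\max\{s(G),s(H)\}$. If $G$ and $H$ are regular, $G$ is exact and $\rho(H)\le\rho(G)$, then $G\otimes H$ is exact and $s(G\otimes H)=s(G)$.*

*Proof.* For the first claim use functions of one coordinate in (2). The eigenvalues of the two averaging operators lie in $[-1,1]$ and include 1. Hence $\rho(G\otimes H)=\max\{\rho(G),\rho(H)\}$, which gives the second claim. ∎

We need the dual form of the theorem of [CW], together with a bound on the large entries of the diagonal correction.

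**Lemma 2.2.** *Let $\varepsilon,\eta>0$ be smaller than a suitable absolute constant, and let $s(G)\le\varepsilon$. There is a function $D\ge0$ on $V(G)$, regarded as a diagonal operator, such that*
$$A+D\succeq0,\qquad \int D\,d\mu\le16\,\varepsilon\log(1/\varepsilon),\qquad \mu\{D>\eta\}\le\varepsilon/\eta^2 .$$

*Proof.* Put $\Omega(y)=e^{-1/(8y)}$ and $\Omega(0)=0$. This function is increasing and convex on $[0,1/16]$.

Let $z$ be a standard normal variable and $0<r\le1/4$. By continuity there is $r'\in[r,2r]$ with $r'\,\mathbb P(|z|\le1/r')=r$. Let $\varphi_r(z)$ be the truncation of $r'z$ to $[-1,1]$. Integration by parts gives $\mathbb E\,z\varphi_r(z)=r$. Thus $rz$ is the orthogonal projection of $\varphi_r(z)$ onto the multiples of $z$, and
$$\mathbb E(\varphi_r(z)-rz)^2\le\mathbb E(r'|z|-1)_+^2\le e^{-1/(2r'^2)}\le\Omega(r^2).$$

Let $Y$ be the Gram matrix of vectors $w_u$, $u\in V(G)$, of length at most $1/4$. Write $A(Y)$ for the mean of $Y_{uv}$ over the edges. For a standard Gaussian vector $\xi$ put $g(u)=\varphi_{|w_u|}(w_u\cdot\xi/|w_u|)$, with $g(u)=0$ if $w_u=0$. Then $g(u)=w_u\cdot\xi+\nu(u)$, where $\nu(u)$ is uncorrelated with all linear functions of $\xi$. By (2),
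$$-\varepsilon\le\mathbb E\langle g,Ag\rangle=A(Y)+\mathbb E\langle\nu,A\nu\rangle\le A(Y)+\int\Omega(Y_{uu})\,d\mu .$$

Hence the concave function $-A(Y)-\int\Omega(y_u)\,d\mu$ is at most $\varepsilon$ subject to $Y\succeq0$, $y_u\in[0,1/16]$ and $Y_{uu}\le y_u$. The last constraints can be satisfied strictly, so they have Lagrange multipliers $\mu(u)D(u)\ge0$. Maximizing the Lagrangian over $Y$ and over the $y_u$ gives
$$A+D\succeq0,\qquad \int\max_{0\le y\le1/16}\bigl(D(u)y-\Omega(y)\bigr)\,d\mu\le\varepsilon .$$
The choice $y=1/(8\log(1/\varepsilon))$ gives the bound on $\int D\,d\mu$. The integrand is nonnegative, and the choice $y=1/(16\log(1/\eta))$ shows that it is at least $\eta^2$ where $D>\eta$. ∎

For odd $k\ge3$ define polynomials $\chi$ and $q$, of degrees $(k-1)/2$ and $k$, by
$$\chi(\sin^2\theta)=\frac{\sin k\theta}{k\sin\theta},\qquad q(a)=a\,(1-\chi(a)^2).$$

**Lemma 2.3.** *For $-k^{-2}\le a\le1$ we have*
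$$|\chi(a)|\le2,\qquad a\chi(a)^2\le k^{-2},\qquad |\chi(a)-1|\le Ck^2|a| .\tag{3}$$
*Moreover, $q(a)=(1+a)q_1(a)^2+(1-a)q_2(a)^2$ for some real polynomials $q_1,q_2$. The absolute values of the coefficients of each of $\chi,q_1,q_2$ sum to at most $C^k$.*

*Proof.* On $[0,1]$ we have $|\chi|\le1$ and $a\chi^2=k^{-2}\sin^2k\theta$. For $a=-\sinh^2\theta$ we have $\chi(a)=\sinh k\theta/(k\sinh\theta)\ge1$, and this is at most $\sinh1$ when $a\ge-k^{-2}$. These facts and Markov's inequality for the derivative of a polynomial give (3).

They also show that $q\ge0$ on $[-1,1]$. The representation of $q$, with $\deg q_i<k/2$, is then Lukács' theorem [Sz, Theorem 1.21.1]. Finally, $\chi,q_1,q_2$ have degree less than $k$ and are bounded by 2 on $[0,1/2]$, which gives the bound on the coefficients. ∎

**Theorem 2.4.** *If $\varepsilon>0$ is sufficiently small and $s(G),s(H)\le\varepsilon$, then*
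$$s(G\otimes H)\le\frac{C\,\varepsilon\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}.$$

*Proof.* Let $A$ and $A'$ be the averaging operators of $G$ and $H$. We let them act on the first and the second variable of a function on the product. Thus primed operators commute with unprimed ones.

For a function $h$ on the product put $h_v=h(\cdot,v)$. Averaging over the edges $vv'$ of $H$ and using (2) for $G$, we get
$$\langle h,A(I\pm A')h\rangle=\tfrac12\,\mathbb E\,\langle h_v\pm h_{v'},A(h_v\pm h_{v'})\rangle\ge-2\varepsilon\|h\|_\infty^2 .\tag{4}$$
The same holds with $A$ and $A'$ interchanged.

Let $k$ be a large odd integer, $\eta=k^{-10}$ and $\varepsilon_1=16\varepsilon\log(1/\varepsilon)$. Take $D$ and $D'$ from Lemma 2.2. Let $f$ attain the maximum in (2) for $G\otimes H$, and change it to zero wherever $D>\eta$ or $D'>\eta$. This alters $\langle f,AA'f\rangle$ by at most $4k^{20}\varepsilon$.

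From now on all operators are replaced by their principal submatrices on $\{D\le\eta\}$ and $\{D'\le\eta\}$. The measures are not renormalized. Then $A$ and $A'$ are still contractions in $L^2$ and $L^\infty$, they satisfy (4), and their spectra lie in $[-\eta,1]$. The operators $P=A+D$ and $P'=A'+D'$ are positive semidefinite of norm at most 2, and
$$-AA'=DP'+PD'-PP'-DD'.\tag{5}$$

Each of $\langle f,DP'f\rangle$ and $\langle f,PD'f\rangle$ is at most $2\varepsilon_1$. (This is the source of the easy bound mentioned in the introduction.) We may assume that $\langle f,AA'f\rangle\le0$, since otherwise $s(G\otimes H)\le4k^{20}\varepsilon$. Then (5) gives
$$\langle f,(P+D)(P'+D')f\rangle\le8\varepsilon_1 .\tag{6}$$

Put $g=\chi(A)\chi(A')f$. We have the identity
$$AA'=A\,q(A')+A'q(A)\chi(A')^2+AA'\chi(A)^2\chi(A')^2 .$$
Apply (4) to the functions $q_i(A')f$, and its interchanged form to $q_i(A)\chi(A')f$. By Lemma 2.3 these functions are bounded by $C^k$. Using (5) for the last term, we obtain
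$$-\langle f,AA'f\rangle\le C^k\varepsilon+\langle g,DP'g\rangle+\langle g,PD'g\rangle .\tag{7}$$

By symmetry it suffices to estimate $\langle g,DP'g\rangle$. Write $g=g_0+g_1$, where $g_0=\chi(A')f$ and $g_1=(\chi(A)-I)g_0$. Since $P'\preceq A'+\eta I$, (3) gives $\chi(A')P'\chi(A')\preceq5k^{-2}I$. Therefore
$$\langle g_0,DP'g_0\rangle\le5k^{-2}\varepsilon_1 .$$

For $g_1$ we use $A^2\preceq2P^2+2D^2\preceq4(P+D)$ and its primed version. Together with (3) they give
$$(\chi(A)-I)^2\preceq Ck^4(P+D),$$
$$\chi(A')P'\chi(A')\preceq2P'+4(\chi(A')-I)^2\preceq Ck^4(P'+D').$$
As $D\le\eta$, it follows from (6) that
$$\langle g_1,DP'g_1\rangle\le C\eta k^8\langle f,(P+D)(P'+D')f\rangle\le Ck^{-2}\varepsilon_1 .$$

Since $DP'\succeq0$, these estimates yield $\langle g,DP'g\rangle\le Ck^{-2}\varepsilon_1$. Now (7) gives
$$s(G\otimes H)\le C^k\varepsilon+Ck^{-2}\varepsilon\log(1/\varepsilon).$$
Take for $k$ the largest odd integer with $C^k\le\sqrt{\log(1/\varepsilon)}$. ∎

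## 3. A QUADRATIC FORM ON RAMANUJAN GRAPHS

In this section we construct a symmetric matrix $T$ that is negative on sparse vectors, although it has positive inner product with a sparse positive semidefinite matrix $B$. Throughout, $t$ is a sufficiently large real number and $R=\lceil8\log_2t\rceil$. Vectors carry the ordinary Euclidean norm.

**Ramanujan graphs.** For every large prime $\ell\equiv1\pmod{20}$, Lubotzky, Phillips and Sarnak [LPS] constructed a connected 6-regular Cayley graph $\Gamma$ with $m=\ell(\ell^2-1)/2$ vertices and girth at least $2\log_5\ell$. All its adjacency eigenvalues other than 6 lie in $[-2\sqrt5,2\sqrt5]$. By the prime number theorem for progressions we may take $e^t\le\ell\le2e^t$. Then $e^t\le m\le e^{4t}$ and the girth exceeds $t$.

Let $W$ be the adjacency matrix of $\Gamma$ multiplied by $-1/(2\sqrt5)$. Its eigenvalue on the constant vectors is $-3/\sqrt5$. We call the other eigenvalues nontrivial and write them as $\cos\theta$ with $0\le\theta\le\pi$. The matrix
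$$B:=I-W$$
is positive semidefinite and entrywise nonnegative. Its row sums are $\beta=1+3/\sqrt5$.

We use three standard facts about the 6-regular tree, on which $W$ is defined in the same way.

(i) Let $U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$. For vertices at distance $d$, the entry of $U_k(W)$ is $(-1)^d5^{-k/2}$ if $d\le k$ and $d\equiv k\pmod 2$, and is zero otherwise [LPS]. This also holds in $\Gamma$ for $k<t/2$.

(ii) In the variable $\theta$, the spectral measure of $W$ at a vertex has density $15\sin^2\theta/(\pi(9-5\cos^2\theta))$ [M].

(iii) Let $\psi$ be a real function of the distance from a vertex, with $\psi(0)>0$. If it is an adjacency eigenfunction with eigenvalue in $[-6,6]$, then the kernel $\psi(\operatorname{dist}(u,v))$ is positive semidefinite (see [CGHV]).

**The kernel.** Fix a smooth odd function $h$ that equals $\sinh$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
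$$p=\sum_{j\ge1}R\,h(j/R)\,U_{j-1},\qquad\Psi=p(W).$$
Then $\Psi_{uv}=0$ when $\operatorname{dist}(u,v)\ge2R$.

Let $\Phi$ be obtained from $\Psi$ by replacing its eigenvalue on the constant vectors by zero. This changes each entry by at most $C^R/m\le2^{-R}$. Write $|\Phi|=(\Phi^2)^{1/2}$.

**Lemma 3.1.** *We have $\|\Phi\|\le CR^3$, $\operatorname{tr}|\Phi|\le Cm$ and $\operatorname{tr}(|\Phi|B)\le Cm/R^2$.*

*Proof.* Let $S(\theta)=p(\cos\theta)\sin\theta$. Then
$$S'(\theta)=\frac{R^2}{2}\sum_{j\in\mathbb Z}\frac jR\,h\!\left(\frac jR\right)e^{\mathrm ij\theta}.$$
The trivial estimate and six summations by parts give $|S'(\theta)|\le CR^3(1+R\theta)^{-6}$ on $[0,\pi]$. Also $S(0)=S(\pi)=0$. Integrating from 0 when $\theta\le1/R$, and from $\pi$ otherwise, we get
$$|p(\cos\theta)|\le CR^3(1+R\theta)^{-6}.\tag{8}$$
This proves the first claim.

For an integer $1\le J\le R$, let $F$ be the polynomial of degree $J-1$ with
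$$F(\cos\theta)=\left(\frac{\sin(J\theta/2)}{J\sin(\theta/2)}\right)^2.$$
By the girth condition, the diagonal entries of $F(W)^2$ are the same in $\Gamma$ as in the tree. So (ii) gives
$$\frac1m\operatorname{tr}F(W)^2\le C\int_0^\pi\min\{1,(J\theta)^{-4}\}\,\theta^2\,d\theta\le CJ^{-3}.$$
We have $F(\cos\theta)\ge1/2$ for $\theta\le1/J$. Hence, for every $\tau\ge1/R$, at most $Cm\tau^3$ nontrivial eigenvalues have $\theta\le\tau$.

Group these eigenvalues by the dyadic size of $1+R\theta$ and apply (8). The result is
$$\sum|p(\cos\theta)|\,(1+R^2\theta^2)\le Cm\sum_{j\ge0}(2^j/R)^3R^3\,2^{-4j}\le Cm .$$
The corresponding eigenvalue of $B$ is $1-\cos\theta\le\theta^2$, so both trace bounds follow. ∎

**Lemma 3.2.** *We have $\operatorname{tr}(\Phi B)\le-m/(3R^2)$. On the other hand, every vector $b$ with at most $t^7$ nonzero coordinates satisfies*
$$b^{\mathsf T}\Phi b\ge-CR^{-3}\|b\|^2 .$$

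*Proof.* On the tree, consider the series defining $\Psi$ with $\sinh$ in place of $h$. By (i) it converges entrywise, and its entry at distance $d$ is
$$\psi(d)=(-1)^d\sum_{k\ge d,\ k\equiv d\ (2)}R\sinh\!\left(\frac{k+1}R\right)5^{-k/2}.$$
The recurrence $2WU_k(W)=U_{k+1}(W)+U_{k-1}(W)$, with $U_{-1}=0$, shows that $W\psi=\cosh(1/R)\,\psi$. Also $\psi(0)\ge1$ and $2\sqrt5\cosh(1/R)<6$. By (iii), $\psi$ is a positive semidefinite kernel on the tree.

The two series agree in all terms with $k<R$. Therefore, for all vertices $u,v$ of $\Gamma$,
$$|\Psi_{uv}-\psi(\operatorname{dist}(u,v))|\le CR\,5^{-R/2}\le2^{-R}.\tag{9}$$
Each diagonal entry of $B\Phi$ is thus
$$(1-\cosh(1/R))\psi(0)+O(2^{-R})\le-\frac1{3R^2}.$$
This is the first claim.

Let $Z$ be a set of at most $t^7$ vertices. Since $t^72^{-R}\le1/t$, the principal submatrices $\Psi_Z$ and $\Phi_Z$ differ by at most $1/t$ in norm. In particular $\|\Psi_Z\|\le CR^3$. It suffices to show that the least eigenvalue $\lambda$ of $\Psi_Z$ is at least $-CR^{-3}$.

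Let $y$ be a unit eigenvector for $\lambda$, and let $o$ be a vertex where $|y|$ is largest. Denote by $M_j$ the sum of $y_u^2$ over the ball of radius $2Rj$ about $o$. We have $t^{-7}\le M_0\le M_1\le\dots\le1$. Since $(1+R^{-12})^{R^{14}}\ge2^{R^2}>t^7$, there is $j<R^{14}$ with $M_{j+1}\le(1+R^{-12})M_j$.

Let $y'$ be the restriction of $y$ to the $j$-th ball, and $y''$ its restriction to the rest of the $(j+1)$-st ball. As $\Psi$ vanishes at distances at least $2R$,
$$\lambda M_j=y'^{\mathsf T}\Psi_Zy=y'^{\mathsf T}\Psi_Zy'+y'^{\mathsf T}\Psi_Zy''.$$
The last term is at least $-CR^3R^{-6}M_j$. The $j$-th ball has radius at most $2R^{15}<t/4$, so it is isometric to a ball in the tree. By (9) and the positivity of the kernel $\psi$, the first term is at least $-M_j/t$. Hence $\lambda\ge-CR^{-3}$. ∎

**The form.** Put
$$\Sigma=|\Phi|+R^{-2}I,\qquad T=-\Phi-2c_0\Sigma,$$
where $0<c_0\le1/2$ is a sufficiently small absolute constant. Lemmas 3.1 and 3.2 give
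$$\operatorname{tr}(TB)\ge\frac m{6R^2},\qquad-2\Sigma\preceq T\preceq2\Sigma,\tag{10}$$
and
$$b^{\mathsf T}Tb\le-c_0\,b^{\mathsf T}\Sigma b\quad\text{if $b$ has at most $t^7$ nonzero coordinates.}\tag{11}$$
The matrix $\Sigma$ is a function of $W$, and $\Gamma$ is vertex-transitive. So all diagonal entries of $\Sigma$ have the same value $\sigma^2=\operatorname{tr}\Sigma/m\le C$.

**Proposition 3.3.** *There is a set $X\subset[-1,1]^m$ of at most $e^{3t^2}$ points, containing the unit vectors $e_1,\dots,e_m$, such that*
$$b^{\mathsf T}Tb\le Ct^{-2}\max_{x\in X}(b\cdot x)^2\qquad\text{for all }b\in\mathbb R^m.$$

*Proof.* Let $L=\Sigma^{1/2}$, with columns $v_1,\dots,v_m$ of length $\sigma$. Then $\|L\|\le CR^{3/2}$ and $\|L^{-1}\|\le R$.

Consider the random point $\sin(L\xi)$, where $\xi$ is a standard Gaussian vector and the sine is taken coordinatewise. By the $\varepsilon$-net theorem [BEHW], for any probability measure on $\mathbb R^m$ there is a set of $O(m\alpha^{-1}\log(1/\alpha))$ points of its support that meets every halfspace of measure at least $\alpha$. Take such a set for $\alpha=e^{-2t^2}$, and add $e_1,\dots,e_m$ to obtain $X$.

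Suppose that $|b\cdot x|\le1$ on $X$. Then $|b\cdot\sin(L\xi)|$ is always at most $m$, and it exceeds 1 with probability at most $2\alpha$. Let $\|w\|\le t$. The density of $\xi+w$ relative to $\xi$ has second moment $e^{\|w\|^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P\bigl(|b\cdot\sin(L(\xi+w))|>1\bigr)\le(2\alpha e^{t^2})^{1/2}\le1/m .$$
Also $\mathbb E\sin(L(\xi+w))=e^{-\sigma^2/2}\sin(Lw)$. Hence
$$|b\cdot\sin(Lw)|\le2e^{\sigma^2/2}\le C\qquad\text{whenever }\|w\|\le t.\tag{12}$$
We may assume $b\ne0$. The choice $w=L^{-1}b/\|b\|$ then shows that $\|b\|\le C$.

Put $u=Lb$, so that $\|u\|^2\le CR^3$. Starting from the empty set, select indices as follows. Let $u_2$ be the component of $u$ orthogonal to the vectors $v_i$ selected so far. If $|u_2\cdot v_i|>t^{-3}$ for some $i$, select this $i$.

Each step decreases $\|u_2\|^2$ by at least $t^{-6}/\sigma^2$, so the process stops after at most $t^7$ steps. We obtain $b=b_1+b_2$, where $b_1$ has at most $t^7$ nonzero coordinates, the vectors $u_1=Lb_1$ and $u_2=Lb_2$ are orthogonal, and $\|Lu_2\|_\infty\le t^{-3}$.

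We claim that $\|u_2\|\le C/t$. Assume that $\|u_2\|\ge1/t$, and take $w=tu_2/\|u_2\|$. Then $\|Lw\|_\infty\le1/t$, and so
$$|b\cdot(\sin(Lw)-Lw)|\le\|b\|\,\|Lw\|_\infty^2\|Lw\|\le CR^{3/2}/t\le1 .$$
Since $b\cdot Lw=u\cdot w=t\|u_2\|$, the claim follows from (12).

Finally, (10) and (11) give
$$b^{\mathsf T}Tb\le-c_0\|u_1\|^2+4\|u_1\|\|u_2\|+2\|u_2\|^2\le(2+4/c_0)\|u_2\|^2\le Ct^{-2}.\qquad∎$$

## 4. PRODUCTS WITH AN EXACT GRAPH

We now show that Theorem 2.4 is best possible up to the constant, even if one factor is exact and has arbitrarily small surplus. The factors are first described by symmetric stochastic matrices. A routine blow-up converts these to graphs.

**Lemma 4.1.** *Let $M$ be a symmetric stochastic $N\times N$ matrix and $0<\delta<1$. For some $k\le C(N/\delta)^3$ there is a regular graph on $Nk$ vertices whose averaging operator is within $\delta$, in operator norm, of $M\otimes J_k/k$. Here $J_k$ is the all-one matrix of order $k$.*

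*Proof.* Let $k$ be odd and $d=k-1$. Put $d_{uv}=2\lfloor dM_{uv}/2\rfloor$ for $u\ne v$, and $d_{uu}=d-\sum_{v\ne u}d_{uv}$. These are even numbers in $[0,d]$, and the matrix $(d_{uv}/d)$ is within $4N/d$ of $M$.

Choose sets $S_{uv}=S_{vu}=-S_{uv}\subset\mathbb Z_k\setminus\{0\}$ of size $d_{uv}$, all of whose nontrivial character sums are $O(\sqrt{k\log k})$. By Hoeffding's inequality for sampling without replacement, a random choice of $d_{uv}/2$ pairs $\{i,-i\}$ has this property with positive probability.

Join $(u,i)$ to $(v,j)$ when $i-j\in S_{uv}$. This graph is simple and $d$-regular. Decomposing by the characters of $\mathbb Z_k$, we see that the error in operator norm is $O(N\sqrt{\log k/k})$. ∎

**Theorem 4.2.** *Let $\varepsilon$ be sufficiently small and $0<\delta\le\varepsilon$. There are regular graphs $G$ and $H$, each with at most $\delta^{-C}$ vertices, such that $H$ is exact,*
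$$s(G)\le\varepsilon,\qquad s(H)\le\delta,\qquad\text{and}\qquad s(G\otimes H)\ge\frac{c\,\varepsilon\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}.$$

*Proof.* Use Section 3 with $t=\frac14\sqrt{\log(1/\varepsilon)}$. Put $\Lambda=\sum_{i,j}|T_{ij}|\le Cm^2R^3$. For a function $g$ on $X$ let $b=(g(e_1),\dots,g(e_m))$, and define
$$Q(g)=b^{\mathsf T}Tb-\Lambda\sum_{x\in X}\bigl(g(x)-b\cdot x\bigr)^2 .$$
The symmetric matrix $(Q_{xx'})$ of this quadratic form has entries of absolute value at most $\Lambda(1+|X|)\le e^{4t^2}$.

Let $\|g\|_\infty\le1$. If $|g(x)-b\cdot x|\ge1$ for some $x$, then $Q(g)\le0$. Otherwise $|b\cdot x|\le2$ on $X$, and Proposition 3.3 applies. In both cases
$$Q(g)\le C_1t^{-2}\tag{13}$$
with an absolute constant $C_1\ge1$.

Put $\gamma=\varepsilon t^2/(2C_1)$. Since $\varepsilon=e^{-16t^2}$, we have $\gamma|X|^2|Q_{xx'}|\le1$. So
$$M_{(x,a),(x',a')}=\frac{1-aa'\gamma|X|^2Q_{xx'}}{2|X|}\qquad(x,x'\in X,\ a,a'=\pm1)$$
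is a symmetric stochastic matrix.

Take inner products with respect to the uniform probability measures. For a function $f$ on $X\times\{\pm1\}$ with mean $\bar f$ and odd part $g(x)=\frac12(f(x,1)-f(x,-1))$, we have
$$\langle f,Mf\rangle=\bar f^{\,2}-\gamma Q(g).\tag{14}$$
By (13), this is at least $-\varepsilon/2$ when $\|f\|_\infty\le1$.

The second matrix is $M'=B/\beta$. It is symmetric, stochastic and positive semidefinite. On the product consider
$$F((x,a),i)=a\,x_i\in[-1,1].$$
Each $F_i=F(\cdot,i)$ has mean zero, and its odd part is the linear function $x\mapsto x_i$. The penalty terms in $Q$ vanish on linear functions. Polarizing (14) therefore gives $\langle F_i,MF_j\rangle=-\gamma T_{ij}$. By (10),
$$-\langle F,(M\otimes M')F\rangle=\frac{\gamma\operatorname{tr}(TB)}{\beta m}\ge\frac\gamma{6\beta R^2}.\tag{15}$$

Apply Lemma 4.1 with error $\delta/2$ to $M$ and to $M'$. We obtain regular graphs $G$ and $H_0$ with $s(G)\le\varepsilon$ and $\rho(H_0)\le\delta/2$. Lifting $F$ to $G\otimes H_0$ and using (2) and (15), we get
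$$s(G\otimes H_0)\ge\frac\gamma{6\beta R^2}-\delta\ge\frac{c\,\varepsilon t^2}{R^2}.$$

Choose an even $n$ with $\delta/2\le1/(n-1)\le\delta$. The graph $K_n$ is exact with $s(K_n)=1/(n-1)$. By Proposition 2.1, $H=K_n\otimes H_0$ is exact, $s(H)\le\delta$, and $s(G\otimes H)\ge s(G\otimes H_0)$.

Both orders are polynomial in $1/\delta$, because $|X|$ and $m$ are at most $1/\varepsilon$. Finally, $t^2=\frac1{16}\log(1/\varepsilon)$ and $R=O(\log\log(1/\varepsilon))$. ∎

**Corollary 4.3.** *As $n\to\infty$, the maximum of $s(G\otimes H)/\max\{s(G),s(H)\}$ over graphs with at most $n$ vertices is $\Theta(\log n/(\log\log n)^2)$. The same is true if $G$ and $H$ are required to be regular and $H$ to be exact.*

*Proof.* A random balanced partition shows that a graph with at most $n$ vertices has surplus at least $1/n$. Apply Theorem 2.4 with $\varepsilon=\max\{s(G),s(H)\}$. If this value is too large for the theorem, the ratio is bounded by a constant. For the lower bound use Theorem 4.2 with $\delta=\varepsilon=n^{-1/C}$. ∎

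**Categorical squares.** The order in Theorem 2.4 cannot be lowered for equal factors either. With $G$ and $H$ from Theorem 4.2, let $K$ be the disjoint union of $|E(H)|$ copies of $G$ and $|E(G)|$ copies of $H$. Then $s(K)\le\varepsilon$. Half of the edges of $K\otimes K$ lie in disjoint copies of $G\otimes H$, so $s(K\otimes K)\ge\frac12s(G\otimes H)$.
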